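# Local criteria for the connectedness of the efficient frontier and of its sections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subset\mathbb R^n$ be nonempty and $V_p$-compact, where $V_p$ is the Paretian cone. We study the sections of its efficient frontier by open upper orthants, without assuming quasiconcavity. We prove that all nonempty sections are Čech acyclic if and only if a simplicial complex with at most $n$ vertices, attached to each non-efficient boundary point of $X-V_p$, is acyclic. The frontier is then path-connected. Under a regularity condition, which every closed frontier satisfies, a second local complex characterizes the $k$-connectedness of all nonempty sections, for each $k\le\infty$. The quasiconcavity conditions of Cambini and Marchi are special cases, and each of them makes the frontier an absolute retract.

## 1 Introduction

A decision maker who explores the efficient frontier by small adjustments needs to know whether any two efficient points can be joined inside it. The same question arises for the part of the frontier that exceeds given aspiration levels, which we call a *section*.

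The classical answers are sufficient conditions. Peleg [15] proved contractibility in the convex case. Hu and Sun [10] proved connectedness for closed, bounded above, strictly quasiconcave sets with a closed frontier. Benoist [1] did so for $V_p$-compact sequentially strictly quasiconcave sets; see also [7, 11, 12]. Benoist and Popovici [3], for $n=3$, and Benoist [2] obtained contractibility for simply shaded sets. Cambini and Marchi [6, Theorems 4.2 and 4.4] extended the results of [1] and [10], and showed by examples that neither extension contains the other.

Our purpose is to replace these hypotheses by local conditions that are necessary as well as sufficient. The conditions record which criteria can be improved together at a dominated point. They are introduced in Section 2. Section 3 reduces the study of the frontier, which need not be closed, to the removal of certain closed sets of dominated points.

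Section 4 contains the two main results, both for $V_p$-compact sets. Theorem 4.1 needs no further hypothesis and characterizes the acyclicity of all nonempty sections. Theorem 4.2 characterizes their $k$-connectedness under a regularity condition (R), which holds in both theorems of [6] and for every closed frontier. It thus contains the two incomparable theorems in one statement. It also strengthens the conclusion of Hu and Sun from "connected" to "a retract of $\mathbb R^n$". For a closed frontier, the connectedness of the sections is decided by graphs with at most $n$ vertices. Examples show that (R) cannot be omitted from Theorem 4.2, and that the conditions of Theorem 4.1 do not always give contractibility.

Section 5 requires $V_p$-compactness of the frontier only, and Section 6 considers vector valued functions.

## 2 Definitions and preliminary results

Let $n\ge2$ and let $V_p$ be the cone generated by a basis $e^1,\dots,e^n$. Coordinates and the maximum norm refer to this basis. We write $a\le b$ and $a<b$ when the inequality holds in every coordinate, and we put
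$$e_I=\sum_{i\in I}e^i,\qquad e=e_{\{1,\dots,n\}},\qquad V_p(a)=a+V_p,\qquad {\downarrow}b=b-V_p,\qquad [a,b]=V_p(a)\cap{\downarrow}b .$$
A set $D$ is a **lower set** if $D=D-V_p$.

**Definition 2.1** The **efficient frontier** of $X\subset\mathbb R^n$ is $Max(X,V_p)=\{x\in X: X\cap V_p(x)=\{x\}\}$. The set $X$ is **$V_p$-compact** if $X\cap V_p(a)$ is compact for every $a\in\mathbb R^n$.

Until the end of Section 4, $X$ is nonempty and $V_p$-compact, and
$$Y=X-V_p,\qquad G=int(Y),\qquad M=Max(X,V_p),\qquad N=Y\setminus M,$$
$$U(a)=\{z\in Y:z>a\},\qquad M(a)=M\cap U(a),\qquad Y_{i,t}=Y-te^i\quad(t>0).$$
The sets $M(a)$ are the **sections** of the frontier. The following facts are standard.

**Property 2.1**

*(a) $Y$ is closed and $V_p$-compact, $M=Max(Y,V_p)$, and each point of $Y$ lies below a point of $M$. Moreover, $N$ is the union of the closed lower sets $Y_{i,t}$.*

*(b) $U(a)$ and $M(a)$ are nonempty exactly when $a\in G$. For any lower set $D$, the set $\{z\in D:z>a\}$ is empty or contractible.*

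*(c) For $x\in M$, the sets $U(x-\varepsilon e)$, $\varepsilon>0$, form a neighbourhood base at $x$ in $Y$.*

*(d) $\partial Y$ is homeomorphic to $\mathbb R^{n-1}$. For any lower set $D$, the set $U(a)\setminus D$ deformation retracts onto its intersection with $\partial Y$.*

*Proof* (a) The set $Y\cap V_p(a)$ is the union of the boxes $[a,x]$ with $x\in X\cap V_p(a)$, so it is compact. Hence $Y$ is closed. A maximizer of the sum of the coordinates on this set is efficient. The other assertions follow from the definitions.

(b) We have $a\in G$ if and only if some point of $Y$, and hence some point of $M$, is $>a$. To contract $\{z\in D:z>a\}$ to one of its points $p$, move $z$ linearly to $\min(z,p)$ and then to $p$.

(c) The compact sets $Y\cap V_p(x-\varepsilon e)$ decrease to $\{x\}$.

(d) The function $\tau(z)=\max\{t:z+te\in Y\}$ is finite and 1-Lipschitz, and $\partial Y=\{\tau=0\}$. Thus $z\mapsto z+\tau(z)e$ maps the hyperplane $\sum z_i=0$ homeomorphically onto $\partial Y$. The deformation is $z+s\tau(z)e$, $0\le s\le1$. □

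For $a\le b$ and $I\subseteq\{1,\dots,n\}$, let $v_I(a,b)$ be the point with coordinates $b_i$ for $i\in I$ and $a_i$ for $i\notin I$. Since $Y$ and $G$ are lower sets,
$$K(a,b)=\{I:v_I(a,b)\in Y\},\qquad L(a,b)=\{I:v_I(a,b)\in G\}$$
are simplicial complexes. Topological terms refer to geometric realizations, so that $\{\emptyset\}$ is an empty space.

**Definition 2.2** The **local complexes** at $y\in Y$ are
$$K(y)=K(y,y+\delta e),\qquad L(y)=L(y-\delta e,y),$$
where $\delta>0$ is small. By monotonicity and finiteness, they do not depend on $\delta$ once it is small enough.

Thus $I\in K(y)$ means that all criteria in $I$ can be strictly improved with no loss in the others. Likewise, $I\in L(y)$ means that they can be strictly improved with an arbitrarily small loss in the others. Note that $K(y)=\{\emptyset\}$ exactly when $y\in M$. Up to reversing the order, $K(y)$ is a continuous analogue of the upper Koszul complex of a monomial ideal [14, Chapter 1]. See [13] for the algebra of lower sets with real exponents.

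**Property 2.2** *Let $a\le b$. For all small $\eta>0$,*
$$L(a,b)=K(a+\eta e,b+\eta e),\qquad K(a,b)=L(a-\eta e,b-\eta e).\tag{2.1}$$
*If $a\in G$, then $U(a)\setminus{\downarrow}b$ is homotopy equivalent to $L(a,b)$. Moreover, $M(a)\setminus{\downarrow}b$ has a finite open cover with nerve $L(a,b)$, all of whose intersections are sections.*

*Proof* Formula (2.1) holds because $Y$ is a closed lower set with interior $G$. The relatively open sets $U(v_{\{i\}}(a,b))$ cover $U(a)\setminus{\downarrow}b$, and their intersections are the sets $U(v_I(a,b))$. Apply Property 2.1(b) and the nerve theorem [8, Corollary 4G.3]. For the last assertion, intersect this cover with $M$. □

Our regularity condition concerns the lower endpoints of boundary segments parallel to the axes.

**Definition 2.3** The points of
$$F_{i,t}=\{w\in\partial Y:\ w+te^i\in Y,\ \ w-\varepsilon e^i\in G\ \text{ for all }\varepsilon>0\},\qquad t>0,$$
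are called **feet**. Put $\Sigma=\bigcup_{i,t}cl(F_{i,t})$. We say that $X$ satisfies **(R)** if $\Sigma\cap cl(M)=\emptyset$.

Since $cl(F_{i,t})\subseteq Y_{i,t}\subseteq N$, condition (R) holds whenever $M$ is closed. It also holds whenever there are no feet.

## 3 An approach through negligible sets

In this section $k\ge0$ is an integer and all maps are continuous. A space is **$k$-connected** if it is nonempty and every map of the sphere $\mathbb S^j$ into it, $0\le j\le k$, extends to the ball $\mathbb B^{j+1}$. The next notion is an order-theoretic variant of Toruńczyk's locally homotopy negligible sets [18].

**Definition 3.1** A lower set $D$ is **$k$-negligible above $c$** if $U(a)\setminus D$ is $k$-connected for all $a\in G$ with $a\ge c$. It is **$k$-negligible** if this holds for every $c$.

In particular, $N$ is $k$-negligible exactly when all nonempty sections are $k$-connected.

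**Lemma 3.1** *Let $D$ be $k$-negligible above $c$, and let $a\ge c$. Let $(P,P_0)$ be a compact polyhedral pair with $\dim P\le k+1$, and let $f:P\to U(a)$ satisfy $f(P_0)\cap D=\emptyset$. If $\varepsilon>0$ and $f-\varepsilon e>a$, then there is a map $g:P\to U(a)\setminus D$ with $g=f$ on $P_0$ and $g>f-\varepsilon e$.*

*Proof* Triangulate the pair so that each coordinate of $f$ oscillates by less than $\varepsilon/2$ on each simplex $\sigma$. Put $a_\sigma=\min_\sigma f-\frac\varepsilon2e$, with the minimum taken coordinatewise. On $\sigma$ we have $f-\varepsilon e<a_\sigma<f$. Hence $a_\sigma\in G$, $a_\sigma>a$, and $U(a_\sigma)\setminus D$ is $k$-connected. These sets increase with $\sigma$. We can therefore extend $f|_{P_0}$ one skeleton at a time, keeping $g(\sigma)\subseteq U(a_\sigma)\setminus D$. □

**Lemma 3.2** *Let $D$ be $k$-negligible above $c$, and let $D'$ be a closed lower set.*

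*(a) If $D'\cap U(c)\subseteq D$, then $D'$ is $k$-negligible above $c$.*

*(b) If $D'$ is $k$-negligible above $c$, then so is $D\cup D'$.*

*Proof* Fix $a\in G$ with $a\ge c$. If $f$ maps a compact space into $U(a)\setminus D'$, then so does $f-\varepsilon e$ for small $\varepsilon>0$. Every point of $Y$ above a value of $f-\varepsilon e$ also lies in $U(a)\setminus D'$.

(a) The set $U(a)\setminus D'$ contains $U(a)\setminus D$, so it is nonempty. Given $f:\mathbb S^j\to U(a)\setminus D'$ with $j\le k$, choose $\varepsilon$ as above and apply Lemma 3.1 with $P_0=\emptyset$. The linear homotopies from $f$ to $f-\varepsilon e$ and from there to $g$ stay in $U(a)\setminus D'$. The map $g$ is null-homotopic in $U(a)\setminus D$.

(b) Extend a given map $\mathbb S^j\to U(a)\setminus(D\cup D')$ to $f:\mathbb B^{j+1}\to U(a)\setminus D'$. Choose $\varepsilon$ as above and apply Lemma 3.1 with $P_0=\mathbb S^j$. The resulting extension avoids both sets. The same argument with $P$ a point gives nonemptiness. □

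**Theorem 3.1** *All nonempty sections are $k$-connected if and only if every $Y_{i,t}$ is $k$-negligible.*

*Proof* Necessity is Lemma 3.2(a) with $D=N$. Conversely, the closed lower sets $D_m=\bigcup_iY_{i,1/m}$ are $k$-negligible by Lemma 3.2(b), and their union is $N$.

Let $f:\mathbb S^j\to M(a)$ with $j\le k$, and extend it to $g_1:\mathbb B^{j+1}\to U(a)\setminus D_1$. Put $\varepsilon_0=1$. Given an extension $g_m$ with values in $U(a)\setminus D_m$, choose $0<\varepsilon_m\le\varepsilon_{m-1}/2$ so that $u_m=g_m-2\varepsilon_me$ has values in the same set. Lemma 3.1 gives an extension $g_{m+1}$ of $f$ with values in $U(a)\setminus D_{m+1}$ and $g_{m+1}>g_m-\varepsilon_me$. For $l\ge m$ we have
$$u_m<g_l<u_m+\tfrac1me .$$
The first inequality follows by summing the $\varepsilon$'s. The second holds because $g_l$ takes values in $Y$, whereas $u_m+\frac1me^i$ never does.

Thus $(g_m)$ converges uniformly to an extension $g$ of $f$ with values in $Y$. Since $g\ge u_m$ for every $m$, we have $g>a$, and $g$ avoids every $D_m$. So $g$ takes values in $M(a)$. □

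Negligibility can be checked in small boxes.

**Lemma 3.3** *Let $D\subseteq Y$ be a closed lower set. Suppose that every point of $D$ has an open neighbourhood $\Omega\subseteq\mathbb R^n$ such that $D\cap{\downarrow}b$ is $k$-negligible above $c$ whenever $c<b$ and $[c,b]\subseteq\Omega$. Then $D$ is $k$-negligible.*

*Proof* Fix $a\in G$. By compactness there is $\delta>0$ such that each cube $[c,c+\delta e]$ with $c\in D\cap V_p(a)$ lies in one of these neighbourhoods. List the points of $D\cap(a+\delta\mathbb Z_+^n)$ as $c^1,\dots,c^m$, by nondecreasing sum of coordinates, and put $b^j=c^j+\delta e$. The cells $\{z:c^j<z\le b^j\}$ cover $D\cap U(a)$, and
$$c^j<b^l\ \Longrightarrow\ c^j\le c^l\ \Longrightarrow\ j\le l.\tag{3.1}$$
Let $W_j=U(a)\setminus\bigcup_{l\le j}(D\cap{\downarrow}b^l)$. Then $W_0=U(a)$ is contractible and $W_m=U(a)\setminus D$. By (3.1), $U(c^j)$ misses ${\downarrow}b^l$ for $l<j$, and $W_{j-1}\setminus W_j$ lies in the $j$-th cell. Therefore
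$$W_{j-1}=W_j\cup U(c^j),\qquad W_j\cap U(c^j)=U(c^j)\setminus(D\cap{\downarrow}b^j).$$
If $U(c^j)$ is empty, then $W_j=W_{j-1}$. Otherwise the pair $(U(c^j),W_j\cap U(c^j))$ is $(k+1)$-connected by hypothesis. For open sets $A,B$, if $(A,A\cap B)$ is $(k+1)$-connected, then so is $(A\cup B,B)$ [17, Section 6.7]. Hence $(W_{j-1},W_j)$ is $(k+1)$-connected, and by induction every $W_j$ is $k$-connected. □

## 4 Criteria for $V_p$-compact sets

### 4.1 Acyclicity of the sections

Fix as coefficients either $\mathbb Z$ or a field. A space is **acyclic** if it has the Čech cohomology of a point. We write $H_c^*$ for Čech cohomology with compact supports. Besides its exact sequences, we use the following classical facts. For (T1)–(T4) see [5] and [16, Chapter 6]; for (T5) see [4].

(T1) For a chain of closed subsets $E_\lambda$ of a locally compact metric space, $H_c^*(\bigcap E_\lambda)=\varinjlim H_c^*(E_\lambda)$.

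(T2) If $E$ is closed in an orientable $d$-manifold $S$, then $H_p(S,S\setminus E)\cong H_c^{d-p}(E)$.

(T3) The Čech cohomology of any subset of a metric space is the direct limit of that of its open neighbourhoods.

(T4) If all nonempty intersections in a finite open cover of a metric space are acyclic, then the space has the Čech cohomology of the nerve.

(T5) If $L$ is a complex on $\{1,\dots,n\}$ and $L^*=\{J:J^c\notin L\}$, then $\tilde H^p(L^*)\cong\tilde H_{n-p-3}(L)$.

**Theorem 4.1** *Let $X$ be nonempty and $V_p$-compact. The following conditions are equivalent:*

*(i) every nonempty section $M(a)$ is acyclic;*

*(ii) $L(y)$ is acyclic for every $y\in\partial Y\setminus M$.*

*When they hold, $M$ and its nonempty sections are path-connected and locally path-connected.*

*Proof* (i)⇒(ii). Let $y\in\partial Y\setminus M$ and choose $a=y-\delta e$ with $L(y)=L(a,y)$. No efficient point lies below $y$, so $M(a)\setminus{\downarrow}y=M(a)$. Property 2.2 and (T4) show that $L(y)$ is acyclic.

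(ii)⇒(i). Fix $a\in G$. By Property 2.1, $S=\partial Y\cap U(a)$ is a contractible $(n-1)$-manifold. Let $\mathcal E$ be the family of closed subsets $E$ of $S$ that miss $M$ and contain $S\cap{\downarrow}z$ whenever they contain $z$. This family is stable under finite unions, under intersections, and under intersection with closed lower sets. For $E\in\mathcal E$ and $u>a$, the set $E\cap V_p(u)$ is compact. We claim that
$$H_c^*(E)=0\quad\text{for all }E\in\mathcal E.\tag{4.1}$$

Suppose not. Let $q$ be the least degree in which (4.1) fails for some member of $\mathcal E$, and take $0\ne\alpha\in H_c^q(E)$. We use the classical device of a minimal carrier. By (T1) and Zorn's lemma, we may assume that $\alpha$ restricts to zero on every member of $\mathcal E$ properly contained in $E$.

If $E=E_1\cup E_2$ for two such members, the exact sequence
$$0=H_c^{q-1}(E_1\cap E_2)\to H_c^q(E)\to H_c^q(E_1)\oplus H_c^q(E_2)$$
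gives $\alpha=0$. Hence $E$ is not a finite union of smaller members of $\mathcal E$.

Let $y$ be a maximal point of $E$, which exists by compactness. Take $z\in E$ and put $u=\max(y,z)$. For $\varepsilon>0$, each of the $n$ sets $\{w\in E:w_i\le u_i-\varepsilon\}$ belongs to $\mathcal E$ and omits $y$ or $z$. These sets cannot cover $E$, so $E\cap V_p(u-\varepsilon e)\neq\emptyset$. Letting $\varepsilon\to0$ gives $E\cap V_p(u)\ne\emptyset$. The maximality of $y$ then forces $z\le y$. We have shown that
$$E=S\cap{\downarrow}y,\qquad y\in\partial Y\setminus M .$$

Choose $\delta>0$ such that $y-\delta e>a$ and $L(y-\delta'e,y)=L(y)$ for all $0<\delta'\le\delta$. For these $\delta'$, the point $y-\delta'e_J$ belongs to $\partial Y$ exactly when $J\in L(y)^*$. If $0\le v<\delta e$ has support $J$, then $y-\delta e_J\le y-v\le y-\delta'e_J$ for some such $\delta'$. It follows that
$$C:=\{w\in E:w>y-\delta e\}=\{y-v:\ 0\le v<\delta e,\ \operatorname{supp}v\in L(y)^*\}.$$
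This is an open cone over $L(y)^*$. By (T5) and (ii), $H_c^p(C)\cong\tilde H^{p-1}(L(y)^*)=0$ for all $p$. Since $C$ is open in $E$, the restriction $H_c^q(E)\to H_c^q(E\setminus C)$ is an isomorphism. But $E\setminus C$ is a smaller member of $\mathcal E$. This contradiction proves (4.1).

By (4.1), (T2) and the universal coefficient theorem, the manifold $S\setminus E$ is acyclic for every $E\in\mathcal E$. These manifolds are cofinal among the open neighbourhoods of $M(a)$ in $S$. Indeed, by Property 2.1(c), every such neighbourhood contains a set of the form
$$\bigcup_{x\in M(a)}\bigl(S\cap U(x-\varepsilon_xe)\bigr),\qquad\varepsilon_x>0,$$
whose complement in $S$ belongs to $\mathcal E$. Now (T3) gives (i).

Finally, $S\cap Y_{i,t}\in\mathcal E$, so the manifold $S\setminus Y_{i,t}$ is acyclic and hence path-connected. By Property 2.1(d), $Y_{i,t}$ is $0$-negligible. Theorem 3.1 shows that the nonempty sections are path-connected. They form a base of $M$, and any two points of $M$ lie in a common section. □

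### 4.2 Higher connectedness of the sections

We need two lemmas. The first treats boxes without feet, and the second treats boxes in which the complexes $K(y)$ are controlled.

**Lemma 4.1** *If $c<b$ and $[c,b]\cap F_{i,t}=\emptyset$, then $D=Y_{i,t}\cap{\downarrow}b$ is $k$-negligible above $c$ for every $k$.*

*Proof* Let $a\in G$ with $a\ge c$. A small translation in the direction $-e$ deforms any map of a sphere into $U(a)\setminus D$ to a map into the open set $W=(G\cap U(a))\setminus D$. It suffices to show that $W$ is contractible.

Write points as $(x,s)$, where $s$ is the $i$-th coordinate, and write $a=(a',a_i)$. The set $W$ projects into $A=\{x>a':(x,a_i)\in G\}$, which is contractible by Property 2.1(b). The fibres are intervals.

They are also nonempty. For $x\in A$, let $s=\sup\{r:(x,r)\in G\}$ and $w=(x,s)$. Then $w>a$, $w\in\partial Y$, and $w-\varepsilon e^i\in G$ for all $\varepsilon>0$. If $w$ belonged to $D$, it would lie in $[c,b]\cap F_{i,t}$. So $w\notin D$, and $w-\varepsilon e^i\in W$ for small $\varepsilon$.

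Since $W$ is open, a partition of unity gives a continuous right inverse of the projection. A linear homotopy in the fibres shows that $W\simeq A$. □

**Lemma 4.2** *Suppose that $K(y)$ is $k$-connected for every $y\in Y\cap[c,d]$. Then $K(a,b)$ is $k$-connected whenever $a\in Y$ and $c\le a\le b\le d$.*

*Proof* The hypothesis excludes efficient points from $[c,d]$. An efficient point above $a$ therefore has some coordinate larger than the corresponding $d_i$, so $K(a,b)$ has a vertex. Note also that $K(a,b)$ is a cone with apex $i$ if $a_i=b_i$.

Let $0\le j\le k$, and assume inductively that all the complexes in the statement are $(j-1)$-connected. For $j=0$ this means nonempty. Write $\pi$ for the fundamental group if $j=1$, and for $\tilde H_j(\,\cdot\,;\mathbb Z)$ otherwise. By the Hurewicz theorem it is enough to show that $\pi$ vanishes on all these complexes. Base points will not matter, since for $j=1$ the complexes are connected and we use only surjectivity, triviality and normal closures.

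*Cutting a box.* Let $s\in[a_i,b_i]$, and obtain $a',b'$ from $a,b$ by replacing the $i$-th coordinate with $s$. Checking separately the faces that contain $i$ and those that do not, we find
$$K(a,b')=K(a,b)\cup K(a',b'),\qquad K(a,b)\cap K(a',b')=K(a',b).$$
If $a'\notin Y$, then $K(a,b')=K(a,b)$. If $a'\in Y$, then $K(a',b')$ is a cone and $K(a',b)$ is $(j-1)$-connected. The Mayer–Vietoris sequence, or van Kampen's theorem when $j=1$, gives the following.

(∗) The map $\pi K(a,b)\to\pi K(a,b')$ is onto. Its kernel is normally generated by the image of $\pi K(a',b)$ if $a'\in Y$, and is trivial otherwise.

*A maximal obstruction.* Suppose that $\pi K(a^0,b)$ is nontrivial. Let $T$ be the set of $a\in Y\cap[a^0,b]$ for which the inclusion $K(a,b)\subseteq K(a^0,b)$ is nontrivial on $\pi$. Then $a^0\in T$. If $a^m\in T$ and $a^m\to a$, then $K(a^m,b)\subseteq K(a,b)$ for large $m$, because $Y$ is closed. Hence $a\in T$, and $T$ is compact.

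Let $a$ be a maximal point of $T$. Since $K(a,b)$ is not a cone, $a<b$. Choose $\delta>0$ with $a+\delta e\le b$ and $K(a,a+\delta e)=K(a)$. Pass from $b^0=b$ to $b^n=a+\delta e$ by lowering the $i$-th coordinate at step $i$. By (∗), each map
$$\pi K(a,b^{i-1})\to\pi K(a,b^i)$$
is onto. It is injective if $a+\delta e^i\notin Y$. Otherwise its kernel is normally generated by the image of $\pi K(a+\delta e^i,b^{i-1})$, and $\pi K(a+\delta e^i,b)$ maps onto the latter group, again by (∗).

The last group $\pi K(a,b^n)=\pi K(a)$ is trivial. Thus $\pi K(a,b)$ is normally generated by the images of the groups $\pi K(a+\delta e^i,b)$ with $a+\delta e^i\in Y$. By the maximality of $a$, all these groups map trivially to $\pi K(a^0,b)$. This contradicts $a\in T$. □

Below, "$\infty$-connected" means $k$-connected for every finite $k$. For a finite complex this is the same as contractible.

**Theorem 4.2** *Let $X$ be nonempty and $V_p$-compact, and assume (R), as is the case when $M$ is closed. For each $k\in\{0,1,\dots,\infty\}$ the following conditions are equivalent:*

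*(i) every nonempty section $M(a)$ is $k$-connected;*

*(ii) $K(y)$ is $k$-connected for every $y\in Y\setminus cl(M)$;*

*(iii) $K(y)$ is $k$-connected for every $y\in\Sigma$.*

*When they hold, $M$ is $k$-connected. When they hold for $k=\infty$, the set $M$ and its nonempty sections are absolute retracts, hence contractible, and $M$ is a retract of $\mathbb R^n$ if it is closed.*

*Proof* It suffices to prove the equivalence for finite $k$. We begin with an observation.

(∗∗) If $y\in Y$, $c<y<b$, and ${\downarrow}b$ is $k$-negligible above $c$, then $K(y)$ is $k$-connected.

Indeed, by (2.1), $K(y)=L(a',b')$ for some $a',b'$ with $c\le a'<y<b'\le b$. By Property 2.2 this complex is homotopy equivalent to $U(a')\setminus{\downarrow}b'$, which is $k$-connected by Lemma 3.2(a).

(i)⇒(ii). Choose $c<y<b$ with $[c,b]\cap M=\emptyset$. Then $U(c)\cap{\downarrow}b\subseteq N$, and $N$ is $k$-negligible. Apply Lemma 3.2(a) and (∗∗).

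(ii)⇒(iii). This follows from (R).

(iii)⇒(ii). We need only consider $y\in Y\setminus(cl(M)\cup\Sigma)$. Choose $t>0$ with $\operatorname{dist}(y,M)>2t$. Let $[c,b]$ be a cube centred at $y$, of positive radius at most $t$, that misses $F_{1,t},\dots,F_{n,t}$. Each $w\in Y\cap[c,b]$ lies below an efficient point at distance greater than $t$. Hence
$$U(c)\cap{\downarrow}b\subseteq\bigcup_i(Y_{i,t}\cap{\downarrow}b).$$
By Lemmas 4.1 and 3.2, ${\downarrow}b$ is $k$-negligible above $c$, and (∗∗) applies.

(ii)⇒(i). By Theorem 3.1, it suffices to verify the hypothesis of Lemma 3.3 for $D=Y_{i,t}$. Let $y\in D$. If $y\in cl(M)$, then (R) allows us to take $\Omega=\mathbb R^n\setminus cl(F_{i,t})$, and Lemma 4.1 applies.

If $y\notin cl(M)$, take $\Omega=\mathbb R^n\setminus cl(M)$. Let $c<b$ with $[c,b]\subseteq\Omega$, and let $a\in G$ with $a\ge c$. If $a<b$ fails, then $U(a)\setminus{\downarrow}b=U(a)$ is contractible. If $a<b$, then for small $\eta>0$ we have $a+\eta e\in Y$, $[c,b+\eta e]\subseteq\Omega$, and
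$$U(a)\setminus{\downarrow}b\simeq L(a,b)=K(a+\eta e,b+\eta e).$$
This complex is $k$-connected by Lemma 4.2. So ${\downarrow}b$ is $k$-negligible above $c$, and by Lemma 3.2(a) so is $D\cap{\downarrow}b$.

Every compact subset of $M$ lies in a section, so (i) makes $M$ $k$-connected. For the case $k=\infty$, recall the Kuratowski–Dugundji theorem [9, Chapter V]: a metrizable space of dimension at most $n$ that is $n$-connected and locally $n$-connected is an absolute retract. By Property 2.1(c), it applies to $M$ and to each nonempty section. □

For $k=0$ the criterion involves only a graph. The vertices of $K(y)$ are the criteria that can be improved at $y$ without loss, and two of them are adjacent if they can be so improved together.

**Corollary 4.1** *Let $X$ be nonempty and $V_p$-compact, with $M$ closed. All nonempty sections are connected if and only if this graph is connected at every $y\in N$. In that case $M$ and its nonempty sections are path-connected.*

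*Proof* Sufficiency is Theorem 4.2. Conversely, for $y\in N$, formula (2.1) gives $K(y)=L(a,b)$ with $a\in G$ and $[a,b]\cap M=\emptyset$. By Property 2.2 this is the nerve of an open cover of the connected set $M(a)$, so it is connected. □

The general scheme of [6, Theorem 3.1] assumes a condition that makes every set $M\cap V_p(a)$ connected. Each section is an increasing union of such sets. Thus, for closed frontiers and the cone $V_p$, Corollary 4.1 covers every instance of that scheme.

### 4.3 Quasiconcave sets and examples

Say that $c$ **improves** the pair $(a,b)$ if $c\ge\min(a,b)$, with strict inequality in each coordinate in which $a$ and $b$ differ. Consider the condition

(Q) every pair of points of $M$ is improved by a point of $X$.

Strictly quasiconcave sets in the sense of [6, 10] satisfy (Q). The set $X$ is *extended sequentially strictly quasiconcave* [6] if each pair $(a,b)\in M^2$ is improved by points of $X$ arbitrarily close to $a$.

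**Corollary 4.2** *Let $X$ be nonempty and $V_p$-compact. If (Q) and (R) hold, then $M$ and its nonempty sections are absolute retracts. This applies in each of the following cases:*

*(a) $X$ is strictly quasiconcave and $M$ is closed;*

*(b) $X$ is extended sequentially strictly quasiconcave.*

*Proof* Let $y\in N$ and $I,J\in K(y)$. Choose efficient points $a\ge y+\delta e_I$ and $b\ge y+\delta e_J$ with $\delta>0$. A point improving $(a,b)$ lies above $y$, strictly so in the coordinates of $I\cup J$. Hence $K(y)$ is a nonempty simplex, and Theorem 4.2 applies with $k=\infty$. This covers (a).

In case (b), (Q) is clear, and we show that there are no feet. Suppose $w\in F_{i,t}$. Choose $a,b\in M$ with $a\ge w+te^i$ and $b>w-e^i$. For $j\ne i$ we have $a_j\ge w_j$ and $b_j>w_j$, so any $c$ improving $(a,b)$ satisfies $c_j>w_j$. Taking $c\in X$ close to $a$ gives $c_i>w_i$ as well. Then $w\in G$, a contradiction. □

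Cases (a) and (b) are the hypotheses of Theorems 4.4 and 4.2 of [6]. The absence of feet is a shading condition of the kind studied in [2, 3], and we do not claim contractibility in that special case as new. The gain in Theorem 4.2 is that feet are allowed, and that (iii) states exactly what they must satisfy.

**Example 4.1** Let $\Delta$ be any simplicial complex on $\{1,\dots,n\}$ with at least one vertex, and let
$$X=\bigcup_{I\in\Delta}\operatorname{conv}\{e^i:i\in I\}.$$
Then $M=X$ is compact and $K(0)=\Delta$, so (Q) fails unless $\Delta$ is a simplex. If $a<0$, then $M(a)=X$. Any other nonempty section meets the face spanned by $\{e^i:a_i\ge0\}$, and is star-shaped about each of its points in that face.

Hence the conditions of Theorem 4.2 hold exactly when $\Delta$ is $k$-connected, and those of Theorem 4.1 hold exactly when $\Delta$ is acyclic. Every contractible $\Delta$ other than a simplex gives a set covered by Theorem 4.2 but by neither quasiconcavity theorem of [6]. An acyclic $\Delta$ with nontrivial fundamental group shows that the conditions of Theorem 4.1 do not imply contractibility. □

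**Example 4.2** Write points as $(x,s)\in\mathbb R^{n-1}\times\mathbb R$, put $u=\sum x_j$, and let
$$X=Y=\{u\le0,\ s\le1\}\cup\{u\ge0,\ s\le-u\}.$$
For $n=2$ this is essentially an example of Hu and Sun; see [6, Example 4.2]. The frontier $M=\{u=0,s=1\}\cup\{u>0,s=-u\}$ is disconnected. At the points of $\partial Y\setminus M$ the local complexes are as follows.

| Point | $K(y)$ | $L(y)$ |
|---|---|---|
| $u<0,\ s=1$ | simplex on $\{1,\dots,n-1\}$ | the same simplex |
| $u=0,\ 0<s<1$ | the vertex $n$ | a cone with apex $n$ |
| $u=s=0$ | the vertex $n$ | boundary of the simplex on $\{1,\dots,n\}$ |

Every $K(y)$ with $y\in N$ is contractible, so (R) cannot be omitted from Theorem 4.2. Every $L(y)$ with $y\in N$ is $(n-3)$-connected. Thus no fixed finite degree of connectivity of the complexes $L(y)$ guarantees a connected frontier in all dimensions. □

**Example 4.3** The conditions of Theorem 4.1 may hold when (R) fails. Let
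$$X=\{(s,1-s,0):0\le s\le1\}\cup\{(-t(1+q),q,t):0\le t,q\le1\}.$$
The frontier is $X$ without the points $(0,q,0)$, $0\le q<1$. These points are feet in the direction $e^1$ and belong to $cl(M)$, so (R) fails.

Every nonempty section is nevertheless contractible. If $a_1\ge0$, it is an interval. If $a_3\ge0$, it lies in the second piece, and the contraction of Property 2.1(b) works in the coordinates $(t,q)$. If $a_1,a_3<0$, both of its pieces contract to their common point $(0,1,0)$, keeping that point fixed. For the second piece, first multiply $t$ by a small constant and then move linearly to $(t,q)=(0,1)$. □

## 5 A criterion for sets that are not $V_p$-compact

As in [6, Section 5], compactness may be required of the frontier alone, provided that the local complexes are computed from the points it dominates.

**Theorem 5.1** *Let $X\subset\mathbb R^n$ be any set whose frontier $M$ is nonempty and $V_p$-compact. Compute $K(y)$ with respect to $Y_M=M-V_p$. For $0\le k\le\infty$, all nonempty sections of $M$ are $k$-connected if and only if $K(y)$ is $k$-connected for every $y\in Y_M\setminus M$. If this holds for $k=\infty$, and in particular if $Y_M$ is strictly quasiconcave, then $M$ is a retract of $\mathbb R^n$.*

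*Proof* Being $V_p$-compact, $M$ is closed. By Property 2.1(a), $Y_M$ is $V_p$-compact and has frontier $M$. Apply Theorem 4.2 and Corollary 4.2 to $Y_M$. □

The strictly quasiconcave case strengthens [6, Theorem 5.1], whose conclusion is connectedness.

## 6 Concluding remarks

The criteria apply to the outcome set of a multiobjective problem, and they also give information on its solutions.

**Corollary 6.1** *Let $Z\subset\mathbb R^m$ be nonempty, compact and convex, and let $f:Z\to\mathbb R^n$ be continuous with quasiconcave components. If $X=f(Z)$ satisfies condition (ii) of Theorem 4.1, or (R) together with condition (iii) of Theorem 4.2 for $k=0$, then the efficient solution set $f^{-1}(M)$ is connected.*

*Proof* The map $f^{-1}(M)\to M$ is a closed continuous surjection onto a connected space. Its fibre over $y\in M$ equals $\{z\in Z:f(z)\ge y\}$, which is convex and hence connected. □

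**Example 6.1** Let $Z=[-1,1]$ and $f(z)=(\max\{-z,0\},\,1-|z|,\,\max\{z,0\})$. The image is the set of Example 4.1 for the path with edges $\{1,2\}$ and $\{2,3\}$, so Corollary 6.1 applies. No outcome improves the pair $(e^1,e^3)$, so $f$ is not extended strictly quasiconcave in the sense of [6]. □

The results also apply to any pointed polyhedral cone $V=\{v:Av\ge0\}$ with nonempty interior, where $A$ has no zero row. The map $A$ is injective and carries $V$-compact sets to sets that are compact with respect to the nonnegative orthant in the sense of Definition 2.1. It identifies their efficient frontiers, so the criteria can be applied to $AX$.

Two limitations remain. Our equivalences concern all sections together, and the frontier alone may be connected even when some section is not. Also, when (R) fails, our pointwise criterion characterizes acyclicity only. For $k$-connectedness we then have the equivalence of Theorem 3.1, but no test by finite complexes.

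## References

[1] Benoist, J., Connectedness of the efficient set for strictly quasiconcave sets, *J. Optim. Theory Appl.*, vol. 96, pp. 627–654, 1998.

[2] Benoist, J., Contractibility of efficient frontier of simply shaded sets, *J. Global Optim.*, vol. 25, pp. 321–335, 2003.

[3] Benoist, J. and Popovici, N., Contractibility of the efficient frontier of three-dimensional simply-shaded sets, *J. Optim. Theory Appl.*, vol. 111, pp. 81–116, 2001.

[4] Björner, A. and Tancer, M., Combinatorial Alexander duality: a short and elementary proof, *Discrete Comput. Geom.*, vol. 42, pp. 586–593, 2009.

[5] Bredon, G.E., *Sheaf Theory*, 2nd ed., Springer, 1997.

[6] Cambini, R. and Marchi, A., A note on the connectedness of the efficient frontier, Report n. 246, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2004.

[7] Daniilidis, A., Hadjisavvas, N. and Schaible, S., Connectedness of the efficient set for three-objective quasiconcave maximization problems, *J. Optim. Theory Appl.*, vol. 93, pp. 517–524, 1997.

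[8] Hatcher, A., *Algebraic Topology*, Cambridge University Press, 2002.

[9] Hu, S.-T., *Theory of Retracts*, Wayne State University Press, 1965.

[10] Hu, Y.D. and Sun, E.J., Connectedness of the efficient set in strictly quasiconcave vector maximization, *J. Optim. Theory Appl.*, vol. 78, pp. 613–622, 1993.

[11] Luc, D.T., *Theory of Vector Optimization*, Springer, 1989.

[12] Marchi, A., On the connectedness of the efficient frontier: sets without local efficient maxima, Report n. 218, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2001.

[13] Miller, E., Essential graded algebra over polynomial rings with real exponents, arXiv:2008.03819, 2020.

[14] Miller, E. and Sturmfels, B., *Combinatorial Commutative Algebra*, Springer, 2005.

[15] Peleg, B., Topological properties of the efficient point set, *Proc. Amer. Math. Soc.*, vol. 35, pp. 531–536, 1972.

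[16] Spanier, E.H., *Algebraic Topology*, McGraw-Hill, 1966.

[17] tom Dieck, T., *Algebraic Topology*, European Mathematical Society, 2008.

[18] Toruńczyk, H., Concerning locally homotopy negligible sets and characterization of $l_2$-manifolds, *Fund. Math.*, vol. 101, pp. 93–110, 1978.
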